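\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pm}{\mathcal{P}_\mu}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\widetilde}

\title{On the recovery of coastlines and initial conditions for the linear
two-dimensional shallow water equations from finitely many gauges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gauge records the sea surface height at one point. We ask what finitely many
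exact records of unlimited length determine for the linear shallow water
equations at constant depth, in the plane outside finitely many smooth
reflecting islands. We prove that they determine the coastline and the initial
condition together, provided the initial condition is compactly supported and
satisfies an explicit generic condition. Take four gauges if there is one
island, and $3n+13$ gauges if there are $n\ge2$ islands. For almost every
placement, the records determine the number and shapes of the islands, the
initial height and its time derivative, and the positions of the gauges, up to
a Euclidean isometry. The islands need not be convex, analytic or generic, and
no genericity is required of the competing configuration. If the islands are
known, almost every pair of gauges determines every compactly supported
initial height and time derivative, and gradient descent converges to them.
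Without an island no finite number of gauges does so.
\end{abstract}

\section{Introduction}

This paper concerns the information contained in a few point measurements of a
tsunami. A forecast needs both the initial disturbance and the geometry of the
ocean, while the sea surface is observed at a small number of places. We show,
for an idealized two-dimensional ocean, that finitely many records determine
both.

Kevlahan, Khan and Protas~\cite{KKP} asked how few observations of the surface
height suffice to reconstruct the initial condition of the shallow water
equations (SWE) in an unbounded domain. On the line they found a Nyquist-type
condition on the spacing of two gauges. They suggested that a similar condition
holds in two dimensions, and proposed inferring the topography from
observations of the same kind. Khan and Kevlahan~\cite{KK} gave numerical
evidence for a spacing condition in the plane.

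Exact recovery in two dimensions meets an obstruction. In a flat ocean without
land, a gauge sees only the means of the initial height over circles centred at
the gauge. For every finite set of centres there is a nonzero compactly
supported function for which all these means vanish; see Agranovsky and
Quinto~\cite{AQ}. Convolution with a radial band-limited function gives
band-limited examples, so no spacing condition helps. In a closed cavity one
sensor can exploit repeated reflections~\cite{DF}. In the open ocean the wave
escapes to infinity, and a finite number of functions of time would seem too
little to determine a function of two variables, let alone the geometry as well.

Previous work on recovering the geometry uses more data or obtains less. The
classical uniqueness theorems for obstacles use known incident waves and a
continuum of receivers~\cite{CK}. Multi-frequency data in a few directions have
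been used to locate an obstacle and to identify boundary conditions on convex
obstacles~\cite{JL,LLS}, and diffracted waves determine the visible corners of a
polygon~\cite{BCLX}. Uniqueness for the sea bottom is known from measurements on
an open part of the surface~\cite{LR}. For unknown sources, Liu and
Uhlmann~\cite{LU} and Kian and Uhlmann~\cite{KU} recover a source and a wave
speed, under structural assumptions, from records on an enclosing surface.
Hohage and Liu~\cite{HL} recover a sound-soft obstacle and the strength of a
random source from the covariance of the field. We know of no published result
that determines a general obstacle and an unknown source from finitely many
point records.

Our model is as follows. An \emph{archipelago} $D\subset\RR^2$ is a union of
$n\ge1$ Jordan domains, the islands, with $C^\infty$ boundaries and disjoint
closures. We write $\Gamma=\partial D$ for the coastline,
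$\Omega=\RR^2\setminus\overline D$ for the ocean, and $\nu$ for the unit normal
pointing into $\Omega$. With unit depth and wave speed the linear SWE are
\begin{equation}
\eta_t+\nabla\cdot\mathbf u=0,\qquad \mathbf u_t+\nabla\eta=0
\quad\text{in }\Omega,\qquad \mathbf u\cdot\nu=0\quad\text{on }\Gamma .
\end{equation}
The height $\eta$ therefore solves
\begin{equation}\label{eq:wave}
\eta_{tt}=\Delta\eta,\qquad \partial_\nu\eta|_\Gamma=0,\qquad
\eta(\cdot,0)=f,\qquad \eta_t(\cdot,0)=g,
\end{equation}
with $g=-\nabla\cdot\mathbf u(\cdot,0)$. We call $(f,g)$ the \emph{source}. The
data are the noise-free \emph{records}
\begin{equation}\label{eq:records}
y_a(t)=\eta(x_a,t),\qquad t>0,\quad a=1,\dots,N,
\end{equation}
at gauges $x_a\in\Omega$. Our question is whether, for some finite $N$, they
determine $D$, $f$ and $g$.

Theorem~\ref{thm:main} answers this for every archipelago, generic sources and
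almost all gauge positions. Four gauges suffice for one island and $3n+13$ for
$n\ge2$ islands. Neither $n$ nor the gauge positions need be known, and any
bounded initial part of the records may be discarded. Theorem~\ref{thm:two}
shows that for a known archipelago almost every pair of gauges determines every
source.

The reason is that a planar wave leaves a wake, which is scattered by the
islands again and again. In the Laplace transform of a record this produces a
double series in the frequency and its logarithm. We show that the powers of the
logarithm can be separated, and that their coefficients are the moments of a
symmetric operator equivalent to the scattering matrix. A record thus splits
into the contributions of the individual scattering modes. At zero frequency
these modes become harmonic functions. Their values at the gauges are seen only
up to unknown factors, which depend on the source. We show that this is enough
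to fix first the conformal type of the ocean and then its shape.

Several ingredients come from earlier work. Logarithmic low-frequency
expansions in the plane are well known; see~\cite{CD}. Christiansen and
Hislop~\cite{CH} express the scattering matrix on all sheets of the logarithm
through its values on one sheet, and our formula \eqref{eq:resolvent} is a
relative of their identity. The conformal map of an island can be computed from
its full matrix of polarization tensors, by Kang, Lee and Lim~\cite{KLL} and
Choi, Kim and Lim~\cite{CKL}. That matrix is our form $Q$, whose entries are not
observed here. We also use parameter counting in the manner of
Sontag~\cite{Sontag}, and the idea of identifying a surface through harmonic
functions on it, as in Lassas, Taylor and Uhlmann~\cite{LTU}.

Section~\ref{sec:setting} formulates the assimilation problem and the condition
on the source. Section~\ref{sec:analytic} analyzes the records at low frequency.
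Section~\ref{sec:conditions} states the two theorems and proves the one for a
known coastline. Section~\ref{sec:coast} proves the main theorem, and
Section~\ref{sec:concl} discusses its limitations.

\section{Data assimilation for the two-dimensional shallow water equations}
\label{sec:setting}

Throughout, $f$ and $g$ are real $H^2$ functions with compact support in
$\Omega$. They lie in the domain of the Neumann Laplacian $\Delta_\Omega$, so
$t\mapsto\eta(\cdot,t)$ is continuous in $H^2(\Omega)$ and grows at most
linearly. The same is then true of the records. A \emph{configuration} consists
of an archipelago, a source and $N$ gauges. Variational assimilation minimizes
\begin{equation}\label{eq:cost}
\J=\frac12\sum_{a=1}^N\int_0^\infty e^{-t}\,[\wt y_a(t)-y_a(t)]^2\,dt
\end{equation}
over trial configurations, which we mark with a tilde. The global minimizers are
the configurations with the true records. Table~\ref{tab} lists the notation.

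\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\ \hline
$n$, $N$ & numbers of islands and of gauges\\
$\N_m$ & harmonic Neumann functions of growth at most $|x|^m$\\
$\alpha_j(U)$, $P_U$ & Laurent coefficients and polynomial part of $U$\\
$E_{m,\tau}$, $E_m$ & static modes of level $m$, and their span\\
$\ev U$ & the vector $(U(x_1),\dots,U(x_N))$\\
$T$, $u_b$ & scattering operator and standing waves at frequency $\lambda$\\
\hline
\end{tabular}
\caption{Notation.\label{tab}}
\end{table}

The condition on the source involves steady potential flows past the islands.
We identify $x\in\RR^2$ with $z\in\CC$. Let $\N_m$ be the space of real harmonic
functions $U$ on $\Omega$, smooth up to $\Gamma$, with $\partial_\nu U=0$ and
$U=O(|x|^m)$ at infinity. There is no net flux, so for large $|z|$
\[
U=\re\sum_{j\le m}\alpha_j(U)z^j .\qquad\text{Put}\qquad
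P_U=\re\sum_{0\le j\le m}\alpha_j(U)z^j .
\]
By unique solvability of the exterior Neumann problem, $U\mapsto P_U$ is a
bijection onto the harmonic polynomials of degree at most $m$. Hence
$\dim\N_m=2m+1$. Define $Q(U,V)=\int_\Gamma U\,\partial_\nu P_V$. Green's
formula gives
\begin{equation}\label{eq:Q}
\begin{split}
Q(U,V)&=2\pi\sum_{j\ge1}j\,\re[\alpha_{-j}(U)\alpha_j(V)]\\
&=\int_D\nabla P_U\cdot\nabla P_V+\int_\Omega\nabla(U-P_U)\cdot\nabla(V-P_V).
\end{split}
\end{equation}
So $Q$ is symmetric, and positive definite modulo constants.

For $m\ge1$ and $\tau>0$, let $E_{m,\tau}$ consist of the $U\in\N_m$ with
\begin{align}
Q(U,V)&=\tau\,\re\big[\alpha_m(U)\overline{\alpha_m(V)}\big]
\quad\text{for all }V\in\N_m,\label{eq:mode}\\
\int_\Gamma (x\cdot\nu)\,U&=
\begin{cases}-\tau P_U(0),&m=1,\\0,&m\ge2.\end{cases}\label{eq:const}
\end{align}
Equation \eqref{eq:mode} says that $U$ is $Q$-orthogonal to $\N_{m-1}$ and that
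$\alpha_m(U)\in\CC=\RR^2$ solves a positive definite symmetric $2\times2$
eigenvalue problem. Equation \eqref{eq:const} fixes the additive constant, since
$\int_\Gamma x\cdot\nu=2|D|>0$. We call the elements of the spaces $E_{m,\tau}$
the \emph{static modes of level $m$}. They span a two-dimensional space $E_m$,
on which $\alpha_m$ is bijective. The static modes of level $0$ are the
constants, which form $E_0$. The sum $\N_m=E_0\oplus\dots\oplus E_m$ is
$Q$-orthogonal.

We say that the source \emph{excites all modes} if
\begin{equation}\label{eq:excite}
\text{no nonzero static mode $U$ satisfies }\int_\Omega fU=\int_\Omega gU=0 .
\end{equation}
This holds if $\int f\ne0$ and, for each $m\ge1$, the $2\times2$ matrix pairing
$f,g$ with a basis of $E_m$ is nonsingular. These are countably many nontrivial
polynomial conditions on $(f,g)$, or on $(f,\mathbf u(\cdot,0))$. Thus, for every
archipelago, \eqref{eq:excite} holds for a residual set of sources supported in
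any given closed disc in $\Omega$. It also holds almost surely for any
nondegenerate Gaussian distribution of such sources.

The spaces $\N_m$ are invariant under conformal maps fixing infinity, since
these maps extend smoothly to the coastline. The form $Q$ changes as follows.

\begin{lemma}\label{lem:change}
Let $1\le l\le m$ and $k=m+l-1$. Let $h:\Omega\to\wt\Omega$ be a conformal
bijection with $h(z)=z+\beta z^{-k}+O(z^{-k-1})$, where $\beta$ may be zero.
Identify functions on the two oceans by $h$. Then for $U\in\N_m$ and
$V\in\N_l$ we have $\wt\alpha_m(U)=\alpha_m(U)$ and
\[
\wt Q(U,V)=Q(U,V)-2\pi ml\,\re[\beta\,\alpha_m(U)\alpha_l(V)].
\]
\end{lemma}

\begin{proof}
With $\tilde z=h(z)$ we have
$z^j=\tilde z^{\,j}-j\beta\tilde z^{\,j-k-1}+O(\tilde z^{\,j-k-2})$. So the
coefficients of $V$ of positive index and those of $U$ of index greater than
$-l$ are unchanged, while
$\wt\alpha_{-l}(U)=\alpha_{-l}(U)-m\beta\alpha_m(U)$. Now use \eqref{eq:Q}.
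\end{proof}

The lemma also clarifies \eqref{eq:excite} for water initially at rest, the case
treated in~\cite{KKP}. When $g=0$, condition \eqref{eq:excite} holds for generic
$f$ exactly when the two eigenvalues $\tau$ of each level are distinct. For
fixed $m$ this is an open condition on the coastline in the $C^\infty$ topology.
It is also dense: for $z_0\in D$ and small $\beta$, the map
$z+\beta(z-z_0)^{1-2m}$ adds the trace-free form
$-2\pi m^2\re(\beta\alpha_m^2)$ to the eigenvalue problem of level $m$. So for a
residual set of archipelagos, generic sources at rest excite all modes.

\section{Analytic form of the records at low frequency}\label{sec:analytic}

\subsection{Standing waves}

In polar coordinates put $\psi_0=J_0(\lambda r)$ and, for $j\ge1$,
\[
\psi_j=\sqrt2\,J_j(\lambda r)\cos j\theta,\qquad
\psi_{-j}=\sqrt2\,J_j(\lambda r)\sin j\theta .
\]
The addition theorem reads $J_0(\lambda|x-y|)=\sum_j\psi_j(x)\psi_j(y)$. The
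functions $\lambda^{-|j|}\psi_j$ are entire in $\lambda^2$, and on any fixed disc
\begin{equation}\label{eq:bessel}
\|\lambda^{-|j|}\psi_j\|_{C^1}\le C^{|j|+1}/|j|!\qquad(|\lambda|\le1).
\end{equation}
For $j\ge1$ the values of $\lambda^{-j}\psi_{j}$ and $\lambda^{-j}\psi_{-j}$ at
$\lambda=0$ are $k_j\re z^j$ and $k_j\im z^j$, where $k_j=\sqrt2/(2^jj!)$. Let
$U_j,U_{-j}\in\N_j$ have these polynomial parts.

We use the fundamental solution of $-\Delta-\lambda^2$ given by
\[
G_\lambda(x)=\frac1{2\pi}\sum_{k\ge0}\Big(\sum_{i=1}^k\frac1i-\log|x|\Big)
\frac{(-\lambda^2|x|^2/4)^k}{(k!)^2}.
\]
It is entire in $\lambda^2$ and real for real $\lambda^2$. For $\lambda=i\kappa$,
$\kappa>0$, the decaying fundamental solution is
\begin{equation}\label{eq:split}
\frac1{2\pi}K_0(\kappa|x|)=G_\lambda(x)+s\,J_0(\lambda|x|),\qquad
s=-\frac{\log(\kappa/2)+\gamma_E}{2\pi},
\end{equation}
where $\gamma_E$ is Euler's constant.

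Let $\mathcal D\varphi(x)=\int_\Gamma\partial_{\nu(y)}G_\lambda(x-y)\varphi(y)\,ds(y)$.
We recall the standard properties of this potential~\cite[Ch.~3]{CK}, which are
unaffected by adding a multiple of $J_0$ to the kernel. Its exterior and interior
traces are $(\mathcal K\pm\frac12)\varphi$. For smooth $\varphi$ its normal
derivative $\mathcal H\varphi$ is the same on both sides, and $\mathcal H$ is
symmetric for the bilinear pairing on $\Gamma$. At $\lambda=0$ the operator
$\frac12-\mathcal K$ is invertible on $C(\Gamma)$, being the transpose of the
operator for the exterior Neumann problem. It therefore has a holomorphic inverse
for small $|\lambda|$. From now on $|\lambda|$ is small.

For a function $p$ on $\RR^2$ with $(\Delta+\lambda^2)p=0$ near $\overline D$, set
\[
Wp=p+\mathcal D\varphi\quad\text{in }\Omega,\qquad
\varphi=(\tfrac12-\mathcal K)^{-1}(p|_\Gamma).
\]
The density $\varphi$ is smooth and equals the trace of $Wp$. The interior trace
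of $p+\mathcal D\varphi$ is zero. As $\lambda^2$ is not a Dirichlet eigenvalue of
$D$, this function vanishes in $D$, and so $\partial_\nu p=-\mathcal H\varphi$.
It follows that $\partial_\nu Wp=0$, and that any two such functions $p,q$ satisfy
\begin{equation}\label{eq:recip}
\int_\Gamma(Wp)\,\partial_\nu q=\int_\Gamma(Wq)\,\partial_\nu p .
\end{equation}
As $\lambda\to0$ we have $W\psi_0\to1$ and $\lambda^{-|j|}W\psi_j\to U_j$ for
$j\neq0$, uniformly on bounded subsets of $\overline\Omega$.

For $b\in\ell^2(\mathbb Z)$ define
\[
u_b=\sum_jb_jW\psi_j,\qquad
T_{jl}=\int_\Gamma(W\psi_l)\,\partial_\nu\psi_j,\qquad
\hat f_j=\int_\Omega f\,W\psi_j .
\]
By \eqref{eq:bessel}, the vector $\hat f\in\ell^2$ and the trace class operator
$T$ are holomorphic in $\lambda$. By \eqref{eq:recip}, $T$ is symmetric. Since
$\partial_\nu\psi_0=-\frac12\lambda^2x\cdot\nu+O(\lambda^4)$, we have
$\|T\|=O(|\lambda|^2)$. For real $\lambda$ all these objects are real, and $\Pm$
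denotes the orthogonal projection onto $\ker(T-\mu)$.

\subsection{Separation of the modes}

\begin{proposition}\label{prop:separate}
Suppose that two configurations have the same records for all large $t$. Then,
for all small $\lambda>0$, all $\mu\in\RR$ and all $a$,
\[
u_b(x_a)=\wt u_{\tilde b}(\tilde x_a),\qquad\text{where }
b=\Pm\hat f,\quad \tilde b=\wt{\mathcal P}_\mu\hat{\tilde f}.
\]
The same holds with $g,\tilde g$ in place of $f,\tilde f$.
\end{proposition}

\begin{proof}
Let $\lambda=i\kappa$, $v=(\kappa^2-\Delta_\Omega)^{-1}f$ and $p_f=G_\lambda*f$.
Green's representation of $v$, with the kernel \eqref{eq:split}, is
\begin{equation}\label{eq:green}
v=p_f+s\sum_jc_j\psi_j+\mathcal D(v|_\Gamma),\qquad
c_j=\int_\Omega f\psi_j+\int_\Gamma v\,\partial_\nu\psi_j .
\end{equation}
Taking the exterior trace shows that $v=Wp_f+s\,u_c$. Fubini's theorem and
\eqref{eq:recip} give
\[
\hat f_j=\int_\Omega f\psi_j+\int_\Gamma(W\psi_j)\,\partial_\nu p_f
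=\int_\Omega f\psi_j+\int_\Gamma(Wp_f)\,\partial_\nu\psi_j .
\]
Hence $c=\hat f+sTc$. Since $s\|T\|\to0$ as $\kappa\to0$, we get
$c=(I-sT)^{-1}\hat f$ and
\begin{equation}\label{eq:resolvent}
v(x_a)=Wp_f(x_a)+\sum_{k\ge0}s^{k+1}M_k^f,\qquad M_k^f=u_{T^k\hat f}(x_a).
\end{equation}
The functions $M_k^f$ are holomorphic in a fixed disc about $\lambda=0$, with
$|M_k^f|\le C^{k+1}|\lambda|^{2k}$. They are even, because changing the sign of
$\lambda$ multiplies $\psi_j$ by $(-1)^j$.

The Laplace transform of $\eta$ is $(\kappa^2-\Delta_\Omega)^{-1}(\kappa f+g)$,
and that of $y_a-\wt y_a$ is entire. For small $\kappa>0$ we therefore have
\[
B(\kappa)+\sum_{k\ge0}s^{k+1}B_k(\kappa)=0,\qquad
B_k=\kappa\,(M_k^f-\wt M_k^{\tilde f})+(M_k^g-\wt M_k^{\tilde g}),
\]
with $B$ holomorphic near $0$. Suppose that $B,B_0,B_1,\dots$ are not all zero,
and let $r$ be the least of their orders of vanishing at $0$. Divide by
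$\kappa^r$. The terms with $2k>r$ sum to $o(1)$. The other terms equal a fixed
nonzero polynomial in $s$, plus $o(1)$. This is impossible, since $s\to\infty$.

So every $B_k$ vanishes, and its odd and even parts give
$M_k^f=\wt M_k^{\tilde f}$ and $M_k^g=\wt M_k^{\tilde g}$. For real $\lambda$,
$M_k^f$ is the $k$th moment of the measure
$\sum_\mu u_{\Pm\hat f}(x_a)\,\delta_\mu$. This signed measure is finite by the
Cauchy--Schwarz inequality and has bounded support, so it is determined by its
moments.
\end{proof}

\subsection{The zero-frequency limit}

We say that a quantity has order $\lambda^k$ if its modulus lies between two
positive multiples of $\lambda^k$. Let $\Pi_m$ be the projection onto the indices
$|j|\le m$.

\begin{proposition}\label{prop:limit}
\textup{(a)} Fix $m\ge1$. For small $\lambda>0$, the $2m+1$ eigenvalues of $T$ of
largest modulus are one negative eigenvalue of order $\lambda^2$, said to be of
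level $0$, and, for each $1\le k\le m$, two positive eigenvalues of order
$\lambda^{2k}$, said to be of level $k$. The moduli of the others sum to
$O(\lambda^{2m+2})$.

\textup{(b)} Fix $m\ge0$. Along a sequence $\lambda\to0^+$, let $b$ be unit
eigenvectors with eigenvalues $\mu$ of level $m$. Along a subsequence, $b$
converges to a unit vector $b^\circ$ supported on $j=\pm m$, and
$\lambda^{-m}u_b$ converges, uniformly on bounded subsets of $\overline\Omega$,
to a nonzero static mode $U$ of level $m$. If $m\ge1$, then
\[
U\in E_{m,\tau},\qquad k_m^2\tau=\lim\mu\lambda^{-2m},\qquad
\alpha_m(U)=k_m(b^\circ_m-ib^\circ_{-m}).
\]
In particular, orthonormal pairs of eigenvectors of level $m\ge1$ yield a basis
of $E_m$.
\end{proposition}

\begin{proof}
Put $\ell(j)=\max(|j|,1)$ and $\Lambda=\operatorname{diag}(\lambda^{\ell(j)})$,
and write $T=\Lambda A\Lambda$. By \eqref{eq:bessel}, symmetry and the expansion
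of $\partial_\nu\psi_0$, the operator $A$ converges in norm to a limit $A^\circ$,
and
\[
A^\circ_{00}=-|D|,\qquad \|(A_{0j})_{j\ne0}\|=O(\lambda),\qquad
A^\circ_{jl}=Q(U_l,U_j)\quad(jl\ne0).
\]
Thus $A^\circ$ is the direct sum of $-|D|$ and a matrix with positive definite
finite sections.

For $m\ge1$, the operator $\Pi_mA\Pi_m$ has a uniformly bounded inverse $Y$ on the
range of $\Pi_m$; extend $Y$ by zero. The singular values of $\Pi_mT\Pi_m$ on that
range are then at least $c\lambda^{2m}$, and so are the first $2m+1$ singular
values of $T$. On the other hand $(A-AYA)\Pi_m=0=\Pi_m(A-AYA)$. Hence $T$ differs
from $\Lambda AYA\Lambda$, which has rank $2m+1$, by $O(\lambda^{2m+2})$ in trace
norm. This proves (a), apart from the signs. Moreover
$\lambda^{-2}T\to\Pi_1A^\circ\Pi_1$ in norm. This gives the signs at levels $0$
and $1$, and it gives (b) for $m=0$, with $U=\pm1$.

Now let $m\ge1$, and pass to a subsequence with $\mu\lambda^{-2m}\to\tau'\ne0$.
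The vector $d=\lambda^{-m}\Lambda b$ satisfies
\begin{equation}\label{eq:rows}
(Ad)_j=\mu\lambda^{-2\ell(j)}d_j .
\end{equation}
The rows $|j|>m$ give $\|(I-\Pi_m)d\|=O(\lambda^2)\|d\|$. The row $j=0$ gives
$d_0=O(\lambda)\|d\|$, because $\mu\lambda^{-2}-A_{00}$ has a positive limit. So a
subsequence of $d/\|d\|$ converges to a unit vector $e$ supported on
$1\le|j|\le m$, with
\begin{equation}\label{eq:limitrows}
(A^\circ e)_j=0\quad(1\le|j|<m),\qquad (A^\circ e)_{\pm m}=\tau'e_{\pm m}.
\end{equation}
Then $0<e\cdot A^\circ e=\tau'(e_m^2+e_{-m}^2)$. Hence $\tau'>0$, which completes
(a). Also $(e_m,e_{-m})\ne0$, and since $d_{\pm m}=b_{\pm m}$, the norm $\|d\|$ is
bounded.

It follows that $b_j\to0$ for $|j|<m$, and that
$(I-\Pi_m)b=\mu^{-1}\lambda^m(I-\Pi_m)\Lambda Ad=O(\lambda)$. Along a further
subsequence $b\to b^\circ$ as claimed, $d$ tends to a positive multiple $d^\circ$
of $e$, and $d_0/\lambda$ has a limit $c_0$. Therefore
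\[
\lambda^{-m}u_b=\sum_jd_j\lambda^{-\ell(j)}W\psi_j\longrightarrow
U=c_0+\sum_{1\le|j|\le m}d^\circ_jU_j .
\]
This gives the formula for $\alpha_m(U)$, and \eqref{eq:limitrows} becomes
\eqref{eq:mode} with $\tau=\tau'/k_m^2$. Finally, row $0$ of $Tb=\mu b$ is
$\int_\Gamma u_b\,\partial_\nu\psi_0=\mu b_0$, and
$\lambda^{-m}b_0\to c_0=P_U(0)$. Dividing by $\lambda^{m+2}$ and using
$k_1^2=\frac12$ gives \eqref{eq:const}.
\end{proof}

\section{Sufficient conditions for recovery of the true configuration}
\label{sec:conditions}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $D$ be any archipelago of $n$ islands. Put $N=4$ if $n=1$ and $N=3n+13$ if
$n\ge2$. For almost every $(x_1,\dots,x_N)\in\Omega^N$ the following holds.

Let $(f,g)$ be a source that excites all modes. Let
$(\wt D,\tilde f,\tilde g,\tilde x_1,\dots,\tilde x_N)$ be any configuration, with
any number of islands, such that $\wt y_a(t)=y_a(t)$ for all $a$ and all large
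$t$. Then there is a Euclidean isometry $\iota$ with
\[
\wt D=\iota(D),\qquad \tilde x_a=\iota(x_a),\qquad
\tilde f\circ\iota=f,\qquad \tilde g\circ\iota=g .
\]
If the gauge positions are known, that is, $\tilde x_a=x_a$, then $\iota$ is the
identity. The true configuration is then the only global minimizer of
\eqref{eq:cost}.
\end{theorem}

Its proof occupies Section~\ref{sec:coast} and uses the following result, which
needs no condition of type \eqref{eq:excite}.

\begin{theorem}\label{thm:two}
Let $D$ be any archipelago. Almost every $(x_1,x_2)\in\Omega^2$ satisfies
\begin{equation}\label{eq:G1}
\text{no nonzero element of any $E_m$ vanishes at both $x_1$ and $x_2$.}
\end{equation}
For such gauges, if $y_1(t)=y_2(t)=0$ for all large $t$, then $f=g=0$.

Consequently, let $D,x_1,x_2$ be known, and let the true source lie in
$H_0^2(O)^2$ for an open set $O\Subset\Omega$. Then gradient descent for
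\eqref{eq:cost} in this space, with a sufficiently small fixed step, converges in
norm to the true source from every starting guess.
\end{theorem}

\begin{proof}
Let $F$ be a finite-dimensional space of real-analytic functions on the connected
set $\Omega$. Then
\begin{equation}\label{eq:rank}
\ev|_F\text{ has rank }\min(\dim F,N)\text{ for almost all gauge positions,}
\end{equation}
because a minor of that size is a nonzero analytic function on $\Omega^N$. This
gives \eqref{eq:G1}.

By \eqref{eq:G1} and Proposition~\ref{prop:limit}(b), for fixed $m$ and small
$\lambda$,
\begin{equation}\label{eq:visible}
\text{no eigenvector $b\neq0$ of level $m$ has }u_b(x_1)=u_b(x_2)=0 .
\end{equation}
Suppose that both records vanish for large $t$, and fix $m\ge1$. Apply
Proposition~\ref{prop:separate}, with zero as the second source. By
\eqref{eq:visible}, for small $\lambda$ the vector $\hat f$ is orthogonal to all
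eigenvectors of level at most $m$. The projection onto their span tends to
$\Pi_m$ in norm, by Proposition~\ref{prop:limit}. Hence
\[
\|\hat f\|\le2\|(I-\Pi_m)\hat f\|=O(\lambda^{m+1}).
\]
Since $m$ is arbitrary and $\hat f$ is holomorphic, $\hat f$ vanishes identically.

For small $\kappa>0$, the coefficients $c=(I-sT)^{-1}\hat f$ in \eqref{eq:green}
are therefore zero. Let $\{|x|<R\}$ contain $\overline D$ and the support of $f$.
For $|x|>R$, Graf's addition theorem expands $K_0(\kappa|x-y|)$ in the functions
$\psi_j(y)$ on $|y|\le R$. So Green's representation shows that
$v=(\kappa^2-\Delta_\Omega)^{-1}f$ vanishes for $|x|>R$.

Thus $v=(\kappa^2-\Delta')^{-1}f$, where $\Delta'$ is the Neumann Laplacian of the
bounded connected domain $\Omega\cap\{|x|<R+1\}$. The restriction of
$(\kappa^2-\Delta')^{-1}f$ to $R<|x|<R+1$ is meromorphic in $\kappa^2$ and
vanishes on an interval, so its residues vanish. The residues are the
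restrictions of the eigencomponents of $f$. These components are real-analytic,
and hence zero. So $f=0$, and likewise $g=0$.

The map $\mathcal O$ from sources in $H_0^2(O)^2$ to records in
$L^2(e^{-t}dt)^2$ is therefore bounded and injective. After $k$ gradient steps of
size $\vartheta$, the initial error has been multiplied by
$(I-\vartheta\mathcal O^*\mathcal O)^k$. For $0<\vartheta<2/\|\mathcal O\|^2$ this
tends strongly to zero, by the spectral theorem.
\end{proof}

We comment on the numbers of gauges. Two is optimal in Theorem~\ref{thm:two}: for
a circular island, one gauge misses every source that is odd about the line
through the gauge and the centre. Condition \eqref{eq:G1} places no bound on the
spacing, and the source need not be band-limited. An island of any size thus
lowers the number of gauges required from infinity to two. The last assertion of
Theorem~\ref{thm:main} requires at least three gauges, since two cannot
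distinguish a configuration from its mirror image in the line joining them. For
one island, four is therefore within one of the minimum.

\section{Recovery of the coastline}\label{sec:coast}

We now prove Theorem~\ref{thm:main}. By \eqref{eq:rank}, almost all gauge
positions are not collinear and satisfy \eqref{eq:G1} together with the following:
\begin{enumerate}
\item[(G1)] the functions in $E_1$ separate the gauges;
\item[(G2)] $\ev$ is injective on $E_0+E_m$ for each $m\ge1$;
\item[(G3)] $\ev$ has rank at least $4$ on $E_0+E_{m-1}+E_m$ for each $m\ge2$.
\end{enumerate}
Further null sets, depending only on $D$, are removed in
Sections~\ref{sec:several} and~\ref{sec:one}. Moving the whole trial configuration
by an isometry does not change its records, and we do so when convenient.

\subsection{Matching the modes and counting the islands}

\begin{lemma}\label{lem:match}
For each $m\ge0$ and small $\lambda>0$, the operators $T$ and $\wt T$ have the same
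eigenvalues of level $m$, with multiplicity. For $m\ge1$ the two archipelagos have
the same eigenvalues $\tau$ of level $m$, with multiplicity, and
\begin{equation}\label{eq:match}
\wt\ev(\wt E_{m,\tau})\subset\ev(E_{m,\tau}).
\end{equation}
The points $\tilde x_a$ are distinct.
\end{lemma}

\begin{proof}
Let $\mu$ be an eigenvalue of $T$ of level $m$. Put $\E=\ker(T-\mu)$ and
$\wt\E=\ker(\wt T-\mu)$. We have $b\cdot\hat f=\int fu_b$, and similarly for $g$.
So, by \eqref{eq:excite} and Proposition~\ref{prop:limit}(b), for small $\lambda$
no nonzero $b\in\E$ is orthogonal to both $\hat f$ and $\hat g$. That is,
$\Pm\hat f$ and $\Pm\hat g$ span $\E$. Proposition~\ref{prop:separate} gives
\begin{equation}\label{eq:spaces}
\{\ev u_b:b\in\E\}\subset\{\wt\ev\,\wt u_{\tilde b}:\tilde b\in\wt\E\}.
\end{equation}
By \eqref{eq:visible} the left side has dimension $\dim\E$, so
$\dim\wt\E\ge\dim\E$. The sign and order of $\mu$ show that it has level $m$ for
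$\wt T$. The total multiplicity of a level is the same for both operators. Hence
the eigenvalues agree with multiplicity, and \eqref{eq:spaces} is an equality.

For $m\ge1$, take orthonormal eigenvectors $\tilde b^\pm$ of $\wt T$ of level $m$.
Then $\wt\ev\,\wt u_{\tilde b^\pm}=t^\pm\ev u_{b^\pm}$ for real numbers $t^\pm$ and
unit eigenvectors $b^\pm$ of $T$ with the same eigenvalues. Divide by $\lambda^m$
and apply Proposition~\ref{prop:limit}(b) to both archipelagos. The limits
$U^\pm$ have $\ev U^\pm\ne0$ by \eqref{eq:G1}, so the $t^\pm$ have finite limits.
Thus $\wt\ev\,\wt U^\pm$ is a multiple, possibly zero, of $\ev U^\pm$, and the two
modes have the same $\tau$. The $\wt U^\pm$ form a basis of $\wt E_m$, which
proves \eqref{eq:match}. For either archipelago the two values $\tau$ are the
limits of the two values $\mu/(k_m^2\lambda^{2m})$, so they agree.

If $\tilde x_a=\tilde x_{a'}$, then \eqref{eq:spaces} at level $1$ shows in the
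limit that $U(x_a)=U(x_{a'})$ for all $U\in E_1$. By (G1), $a=a'$.
\end{proof}

\begin{lemma}\label{lem:count}
The archipelago $\wt D$ has $n$ islands.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:match} and Proposition~\ref{prop:limit}(a), the holomorphic
function $\tr T^k-\tr\wt T^k$ vanishes to infinite order at $\lambda=0$. It is
therefore zero, for every $k\ge1$.

For real $\lambda>0$ the outgoing fundamental solution
$\frac i4H_0^{(1)}(\lambda|x|)$ is the right side of \eqref{eq:split} with
$s=\frac i4-(\log(\lambda/2)+\gamma_E)/2\pi$. Let $v$ be the total field for an
incident wave $\sum b_j\psi_j$, and put $c_j=\int_\Gamma v\,\partial_\nu\psi_j$. As
in \eqref{eq:green}, $v=u_{b+sc}$, so $c=(I-sT)^{-1}Tb$. By Graf's theorem the
incoming and outgoing Hankel coefficients of $v$ are $\frac12b$ and
$\frac12b+\frac i4c$. The scattering matrix is thus
\[
S(\lambda)=(I-sT)^{-1}(I-\bar sT).
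\]
So $\det S=\det\wt S$ for small $\lambda>0$, and for all $\lambda>0$ by
analyticity.

We now use two known facts about the exterior Neumann problem. The Birman--Krein
formula~\cite{Chr,SW} gives the first equality below, and the local heat
expansion~\cite{MS} gives the second, as $t\to0^+$:
\[
\frac1{2\pi i}\int_0^\infty e^{-t\lambda^2}\,d\log\det S(\lambda)
=\tr\big(e^{t\Delta_\Omega}\oplus0-e^{t\Delta_{\RR^2}}\big)
=-\frac{|D|}{4\pi t}+\frac{|\Gamma|}{8\sqrt{\pi t}}-\frac n6+o(1).
\]
The constant term determines $n$.
\end{proof}

The next two subsections prove the following statement.

\begin{proposition}\label{prop:conformal}
There is a conformal or anticonformal bijection $h:\Omega\to\wt\Omega$ with
$h(\infty)=\infty$ and $h(x_a)=\tilde x_a$ for all $a$.
\end{proposition}

\subsection{The conformal type for several islands}\label{sec:several}

Let $X$ be the Schottky double of $\Omega\cup\{\infty\}$. It is a compact Riemann
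surface of genus $n-1$, with an anticonformal involution $\sigma$ whose fixed set
is $\Gamma$. A harmonic Neumann function $U$ extends to $X$ by $U\circ\sigma=U$.
For the functions used below, $\partial U=U_z\,dz$ is a meromorphic differential
on $X$. If $U$ is not constant, this differential has $2n-4$ more zeros than
poles. At least $2n$ zeros lie on $\Gamma$, at the maximum and minimum of $U$ on
each coast.

\begin{lemma}\label{lem:interp}
For any archipelago, a nonconstant $U\in\N_1$ has no critical point in $\Omega$.
For $k\ge2$, evaluation at $k$ distinct points of $\Omega$ maps $\N_{k-1}$ onto
$\RR^k$. In particular, $(U_1,U_{-1})$ is an analytic diffeomorphism of $\Omega$
onto an open subset of $\RR^2$.
\end{lemma}

\begin{proof}
In the first case $\partial U$ has two double poles. So it has $2n$ zeros, and all
of them lie on $\Gamma$.

Next, suppose that $\sum_{i=1}^kc_iU(q_i)=0$ for all $U\in\N_{k-1}$, with distinct
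points $q_i$ and $c\ne0$. Then $\sum c_i=0$. So there is a function $H$ with
$-\Delta H=\sum c_i\delta_{q_i}$, $\partial_\nu H=0$ and
$H=\re\sum_{j\ge1}h_jz^{-j}$ near infinity. Green's formula gives
\[
\sum_ic_iU(q_i)=2\pi\sum_{j\ge1}j\,\re[h_j\alpha_j(U)],
\]
so $h_1=\dots=h_{k-1}=0$. Then $\partial H$ vanishes to order at least $k-1$ at
$\infty$ and at $\sigma(\infty)$. It has at least $2n+2k-2$ zeros and at most $2k$
poles, which is impossible. The last assertion follows from the first one and the
case $k=2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conformal} for $n\ge2$]
By \eqref{eq:match} there is a linear map $L:\wt\N_2\to\N_2$ with $L1=1$,
$L\wt\N_1\subset\N_1$ and
\begin{equation}\label{eq:L}
V(\tilde x_a)=(LV)(x_a)\qquad\text{for all }V\in\wt\N_2\text{ and all }a .
\end{equation}
The $\tilde x_a$ are distinct, so $L$ has rank at least $3$ by
Lemma~\ref{lem:interp}.

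These facts are conformally invariant. By Koebe's theorem~\cite[Ch.~15]{Conway} we
may replace $\wt\Omega$, keeping $\infty$ fixed, by the exterior of $n$ disjoint
closed discs. We take the first to be the unit disc and the second to have a
positive real centre. This leaves $3n-4$ parameters. In the basis
$1,\wt U_{\pm1},\wt U_{\pm2}$ of this circle domain, $L$ has $2\cdot3+2\cdot5=16$
free entries. The circle domain and $L$ are thus described by a point $p$ of an
open subset of $\RR^{N-1}$. The basis functions are jointly real-analytic in $p$
and position, since $\frac12-\mathcal K$ depends analytically on the centres and
radii.

\emph{Step 1: from the gauges to an open set.} Let $Z$ be the set of pairs
$(p,x)$, $x\in\Omega$, for which some point $y$ of the circle domain satisfies
\begin{equation}\label{eq:Z}
V(y)=(LV)(x)\qquad\text{for all }V\in\wt\N_2 .
\end{equation}
Restricting $p,x,y$ to closed rational boxes writes $Z$ as a countable union of
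globally subanalytic sets $Z_i$. This class of sets is closed under first-order
definitions, and projections do not increase dimension. A set in the class that
maps to $\RR^d$ with fibres of dimension at most $r$ has dimension at most $d+r$;
see~\cite{vdD,vdDM}.

Fix $i_1,\dots,i_N$. Consider the tuples $(p,x_1,\dots,x_N)$ such that, for each
$a$, the fibre $(Z_{i_a})_p\subset\RR^2$ contains $x_a$ and has empty interior.
They form a set of dimension at most $(N-1)+N<2N$. Its projection to $\Omega^N$ is
therefore a null set, and it depends only on $D$. We remove these countably many
null sets.

For the actual parameter $p$, \eqref{eq:L} says that every $x_a$ lies in $Z_p$. So
$Z_p$ contains a nonempty open set $O$. By Lemma~\ref{lem:interp}, the point
$y=h(x)$ in \eqref{eq:Z} is unique and depends analytically on $x\in O$. Thus
\begin{equation}\label{eq:local}
V\circ h=LV\quad\text{on }O,\qquad V\in\wt\N_2 .
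\end{equation}

\emph{Step 2: $h$ is conformal or anticonformal.} The range of $L$ contains two
functions $U,U'$ that are independent modulo constants. Their gradients are not
parallel throughout $O$, since otherwise the meromorphic function $U_z/U'_z$ would
be real, hence a real constant. After shrinking $O$, the map $h$ is therefore a
diffeomorphism onto an open set. By \eqref{eq:local} and analyticity $L$ is
injective. So $L$ is bijective and $L\wt\N_1=\N_1$.

The second-order operator $U\mapsto[\Delta(U\circ h^{-1})]\circ h$ now annihilates
$\N_2$ on $O$. The real-linear map $U\mapsto(U_z,U_{zz})(x)$ from $\N_2/E_0$ to
$\CC^2$ is invertible for $x$ in a dense open set, because its determinant is
analytic and tends to a nonzero constant at infinity. At such points the operator
annihilates every harmonic $2$-jet, so it is a multiple of $\Delta$. Its principal
symbol then shows that $h$ is conformal or anticonformal on a smaller disc $O$.
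After a reflection we may assume that $h$ is holomorphic.

\emph{Step 3: $h$ extends.} Put $\wt F=(\wt U_1,\wt U_{-1})$ and
$F=(L\wt U_1,L\wt U_{-1})$, extended to the doubles. By Lemma~\ref{lem:interp},
away from the coastline and the poles, $F$ identifies only the pairs $x,\sigma x$,
and similarly for $\wt F$. Hence:
\begin{itemize}
\item[($*$)] Two nonconstant holomorphic maps $h_1,h_2$ from a connected surface
into $\wt X$ with $\wt F\circ h_1=\wt F\circ h_2$ are equal. The same holds for $X$
and $F$.
\end{itemize}
Indeed, on some open set $h_2=h_1$ or $h_2=\tilde\sigma h_1$, and the latter map is
antiholomorphic.

The ratios $R=\partial F_1/\partial F_2$ and
$\wt R=\partial\wt F_1/\partial\wt F_2$ are nonconstant meromorphic functions, and
$\wt R\circ h=R$. So the graph of $h$ lies in an irreducible component of the
compact curve $\{R(x)=\wt R(y)\}\subset X\times\wt X$. On the normalization of this
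component, the identity $F(x)=\wt F(y)$ continues analytically to all but finitely
many points. By ($*$), $y$ has only one local branch as a function of $x$, and $x$
has only one as a function of $y$. Both projections have degree one, so $h$ extends
to a biholomorphism $X\to\wt X$ with $\wt F\circ h=F$.

By ($*$) again, $\tilde\sigma h\sigma=h$. Thus $h$ maps $\Gamma$ onto $\wt\Gamma$,
and it maps the half of $X$ containing $O$ onto $\wt\Omega\cup\{\infty\}$. Since
$F$ is unbounded at infinity, $h(\infty)=\infty$. Finally \eqref{eq:L} gives
$\wt F(\tilde x_a)=F(x_a)=\wt F(h(x_a))$, so $\tilde x_a=h(x_a)$.
\end{proof}

\subsection{The conformal type for one island and four gauges}\label{sec:one}

For one island we replace the parameter count by the asymptotics of high modes.
Let $\Psi(w)=\gamma w+O(1)$, $\gamma>0$, map $|w|>1$ conformally onto $\Omega$. In
the coordinate $w$, the elements of $\N_m$ are the functions
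\begin{equation}\label{eq:w}
U=c_0+\re\sum_{j=1}^mc_j\,(w^j+\bar w^{-j}).
\end{equation}
The Grunsky coefficients $g_{jl}$ and the Faber polynomials $\Phi_j$ are defined by
\[
\log\frac{\Psi(w)-\Psi(w')}{\gamma(w-w')}=-\sum_{j,l\ge1}g_{jl}w^{-j}w'^{-l},
\qquad \Phi_j(\Psi(w))=w^j+j\sum_{l\ge1}g_{jl}w^{-l}.
\]
Since $\Gamma$ is smooth, the logarithm is smooth on $|w|=|w'|=1$, so $g_{jl}$
decays faster than any power of $j+l$. Since $\Gamma$ is a quasicircle, the matrix
$(\sqrt{jl}\,g_{jl})$ has norm $q<1$ on $\ell^2$ \cite[Theorems 9.12--9.13]{Pom}.
We have $P_U=c_0+\re\sum c_j\Phi_j$, and integration over $|w|=1$ gives
(cf.~\cite{CKL})
\[
Q(U,U)=2\pi\Big(\sum_{j\ge1}j|c_j|^2-\re\sum_{j,l\ge1}jl\,g_{jl}c_jc_l\Big).
\]

Let $U\in E_m$ with $m\ge2$ and $|c_m|=1$. It is $Q$-orthogonal to the sum of its
own terms with $j<m$. Therefore
\[
(1-q)\Big(\sum_{1\le j<m}j|c_j|^2\Big)^{1/2}\le m\Big(\sum_ll\,|g_{ml}|^2\Big)^{1/2},
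\]
and $\sum_{1\le j<m}|c_j|\to0$ as $m\to\infty$. By \eqref{eq:const}, $c_0$ stays
bounded. Taking $c_m=1$ and $c_m=-i$, we obtain a complex function $V_m$ whose real
and imaginary parts span $E_m$, with
\begin{equation}\label{eq:asym}
V_m=w^m(1+o(1))\qquad\text{as }m\to\infty,\text{ for each fixed }|w|>1 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:conformal} for $n=1$]
Put $w_a=\Psi^{-1}(x_a)$ and $\tilde w_a=\wt\Psi^{-1}(\tilde x_a)$. Let $\theta_a$
and $\tilde\theta_a$ be their arguments, and let $r_a=|\tilde w_a|/|w_a|$. Removing
a null set, we assume that $\theta_1,\dots,\theta_4,\pi$ are rationally
independent. By \eqref{eq:rank} we may also assume that
\begin{equation}\label{eq:G4}
\ev\text{ has rank $4$ on the span of }1,\ \re w,\ \im w,\ \re\bar w^{-1},\
\im\bar w^{-1}.
\end{equation}
By \eqref{eq:match} there are real-linear maps $M_m:\CC\to\CC$ with
$\wt V_m(\tilde x_a)=M_m(V_m(x_a))$ for all $a$. Applying \eqref{eq:asym} to both
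islands gives
\begin{equation}\label{eq:Mm}
r_a^m\big(e^{im\tilde\theta_a}+o(1)\big)=M_m\big(e^{im\theta_a}+o(1)\big).
\end{equation}
In particular $M_m\ne0$ for large $m$.

Let $\mathcal G\subset\mathbb T^4\times\mathbb T^4$ be the set of limit points of
$((e^{im\theta_a})_a,(e^{im\tilde\theta_a})_a)$ as $m\to\infty$. It is the closed
subgroup generated by the term $m=1$. By Kronecker's theorem it projects onto the
first factor.

Take $(\zeta,\tilde\zeta)\in\mathcal G$ such that the four lines $\RR\zeta_a$ are
distinct. Along a suitable subsequence $M_m/\|M_m\|\to M\ne0$, and \eqref{eq:Mm}
gives
\[
M\zeta_a=\rho_a\tilde\zeta_a,\qquad \rho_a=\lim r_a^m/\|M_m\| .
\]
The numbers $\rho_a$ have a common value $\rho$ where $r_a$ is maximal, and vanish
elsewhere. But $M$ annihilates at most one $\zeta_a$. So $\rho>0$, and the
quadratic form $|M\xi|^2-\rho^2|\xi|^2$ vanishes on three distinct lines. It is
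therefore zero, and $M/\rho$ is orthogonal. Hence all the $r_a$ have the same value
$r$, and $(\zeta,\tilde\zeta)$ lies in one of the closed subgroups
\[
\mathcal G_\pm=\{(\zeta,\tilde\zeta)\in\mathcal G:\
\tilde\zeta_a\zeta_a^{\mp1}\text{ does not depend on }a\}.
\]

The points just considered have full Haar measure in $\mathcal G$, so
$\mathcal G=\mathcal G_+\cup\mathcal G_-$. A group is never the union of two proper
subgroups. After a reflection of the trial configuration, if necessary,
$\mathcal G=\mathcal G_+$. After a rotation we then have $\tilde w_a=rw_a$ for all
$a$.

By \eqref{eq:w} and \eqref{eq:match} with $m=1$, the real and imaginary parts of
both vectors
\[
(w_a+\bar w_a^{-1})_a\qquad\text{and}\qquad(rw_a+r^{-1}\bar w_a^{-1})_a
\]
lie in the three-dimensional space $\ev(\N_1)$. If $r\ne1$, this contradicts
\eqref{eq:G4}. So $r=1$, and $h=\wt\Psi\circ\Psi^{-1}$ is the required map.
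\end{proof}

\subsection{From the conformal type to the shape}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h$ be given by Proposition~\ref{prop:conformal}. After moving the trial
configuration by an isometry,
\[
h(z)=\rho\Big(z+\sum_{k\ge1}\beta_kz^{-k}\Big)\quad\text{near infinity},\qquad\rho>0 .
\]
We identify $\wt\N_m$ with $\N_m$ by $h$, so that $\wt\ev=\ev$.

First we show that $\rho=1$. By \eqref{eq:Q}, $Q$ is invariant under dilations. So
Lemma~\ref{lem:change} shows that on $\N_1$ the forms $\wt Q$ and $Q$ differ by a
trace-free quadratic form in $\alpha_1$. Also $\wt\alpha_1=\alpha_1/\rho$. The sum
of the two eigenvalues $\tau$ of level $1$ for $\wt D$ is thus $\rho^2$ times that
for $D$. Lemma~\ref{lem:match} gives $\rho=1$.

Next we show by induction that every $\beta_k$ is zero. Assume that $\beta_j=0$
for $j<k$.

\emph{Case $k=2m-1$.} The forms $\wt Q$ and $Q$ agree on $\N_m\times\N_{m-1}$. This
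is trivial for $m=1$ and follows from Lemma~\ref{lem:change} otherwise. Hence
$E_0+\wt E_m=E_0+E_m$. Take a nonzero $U\in\wt E_{m,\tau}$. By \eqref{eq:match} it
has the same gauge values as an element of $E_{m,\tau}$, and by (G2) it equals that
element. So \eqref{eq:mode} gives $\wt Q(U,V)=Q(U,V)$ for all $V\in\N_m$. By
Lemma~\ref{lem:change}, $\re[\beta_k\alpha_m(U)\alpha_m(V)]=0$ for all such $V$.
Since $\alpha_m(U)\ne0$, we get $\beta_k=0$.

\emph{Case $k=2m-2$, $m\ge2$.} For $\alpha\in\CC$, let $\wt U\in\wt E_m$ and
$U\in E_m$ both have leading coefficient $\alpha$. Put
$Y_\alpha=\wt U-U\in\N_{m-1}$. For $V\in\N_{m-1}$ we have
$\wt Q(\wt U,V)=Q(U,V)=0$, so Lemma~\ref{lem:change} gives
\[
Q(Y_\alpha,V)=2\pi m(m-1)\,\re[\beta_k\,\alpha\,\alpha_{m-1}(V)].
\]
Thus $Y_\alpha$ is $Q$-orthogonal to $\N_{m-2}$, that is,
$Y_\alpha\in E_0+E_{m-1}$. Suppose that $\beta_k\ne0$. Then $Y_\alpha$ is
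nonconstant for $\alpha\ne0$, so the $Y_\alpha$ and the constants span
$E_0+E_{m-1}$. But $\ev Y_\alpha\in\ev(E_m)$ by \eqref{eq:match}. Hence $\ev$ has
rank at most $3$ on $E_0+E_{m-1}+E_m$, contrary to (G3).

So $h(z)=z$ near infinity, and therefore on all of $\Omega$. This gives $\wt D=D$
and $\tilde x_a=x_a$. Theorem~\ref{thm:two}, applied to the difference of the
sources, gives $\tilde f=f$ and $\tilde g=g$. Undoing the isometries used along the
way gives $\iota$. If the gauge positions were equal from the start, then $\iota$
fixes three non-collinear points and is the identity.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have studied what sparse height observations determine for the linear SWE at
constant depth in an unbounded two-dimensional ocean. Without land, no finite set
of gauges determines all sources. With any known archipelago, almost every pair of
gauges does. If the source excites all modes, almost every placement of $3n+13$
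gauges also determines an unknown archipelago of $n\ge2$ islands, and four gauges
do so for a single island. When the gauge positions are unknown, the whole
configuration is determined up to an isometry.

These are uniqueness results for exact records of unlimited length. The modes of
level $m$ enter the Laplace transform of a record only at order $\kappa^{2m}$, up
to logarithms, so we expect fine details to be very sensitive to noise. We have
proved no stability estimate. When the coastline is unknown we have shown that the
global minimizer of the cost functional is unique, but not that gradient descent
finds it.

Several questions remain open. We do not know whether three gauges suffice for one
island, or whether the number of gauges can be bounded independently of $n$. The
recovery of the coastline relies on conformal invariance, so the recovery of a
variable depth will need another idea. The same is true of the nonlinear equations.

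\end{document}
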